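# MLP LAYERS PRESCRIBE THE GLOBAL CLUSTERING OF CAUSAL ATTENTION DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tokens in deep transformers tend to cluster, and a multilayer perceptron (MLP) composed with causal attention can place clusters away from the eigendirections of the value matrix. The known result is local: it stabilizes one antipodal pair of synchronized states, with basins that may depend on the queries, keys and sequence length. We prove global results for the same bias-free GELU model of width $d$. An MLP can synchronize almost every initial configuration at a prescribed non-spectral sink, for all queries, keys and lengths, if and only if $d\ge3$ and the value matrix has no real eigenspace of dimension $d-1$. We also construct MLPs that almost surely send every token to a given finite set, with every assignment of tokens to this set exponentially stable. For a generic value matrix, the set can consist of $\lfloor d/2\rfloor-1$ generic directions satisfying a sign condition, or of $2^{\lfloor d/4\rfloor-1}$ structured directions. Local basin radii and rates are independent of the queries, keys and length. Finally, global synchronization for all queries and keys cannot hold on an open set of parameters.

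## 1 INTRODUCTION

A Transformer (Vaswani et al., 2017) can be studied as a system of particles on a sphere, with depth as time (Geshkovski et al., 2025). Under causal attention with identity value matrix, almost every configuration collapses to one point, for all queries and keys (Karagodin et al., 2024). For other value matrices, the outcome depends on both the value spectrum and the attention scores (Nguyen et al., 2026; Yi, 2026).

Practical blocks also contain an MLP. Anonymous (2026) composed causal attention with a bias-free MLP of width $d$. Their Theorem 4.2 takes any unit vector $s$ that is not an eigenvector of the value matrix and makes $(s,\dots,s)$ and $(-s,\dots,-s)$ robust hyperbolic sinks. It describes tokens that already start close to a common target. It leaves open what happens to typical initial data, how many directions can be stored, and whether tokens of one sequence can settle in different clusters.

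When the MLP is instead added to attention as an independent field, a strong enough MLP overpowers attention and brings almost every configuration near a target (Maranzatto et al., 2026). That argument is unavailable in the composed model. The MLP sees only the attention output, and every equilibrium of attention remains an equilibrium for all MLP weights.

**Our main contributions.** We keep the model, activation and width of Anonymous (2026).

- **Global synchronization, with an exact criterion.** We determine all value matrices and non-spectral targets for which an MLP makes the synchronized state a sink with a basin of full measure, for all queries, keys and lengths (Theorems 3.1 and 4.1).
- **Global convergence to many clusters.** Almost every configuration can be driven to $S^L$, where $S$ is a finite set and $L$ is the length. All $|S|^L$ cluster patterns are sinks. The set $S$ can contain linearly many prescribed directions or exponentially many structured ones (Theorems 4.2 and 4.3).
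- **Robust storage with uniform basins.** We extend the earlier local theorem from one antipodal pair to $d$ prescribed directions, with radii and rates independent of the queries, keys and length (Theorem 4.4).
- **Obstructions.** The order $d$ for prescribed directions is optimal, our sign condition cannot simply be dropped, and global synchronization is never robust uniformly in the queries and keys (Proposition 4.5).

**Organization.** Section 2 fixes the model. Sections 3 and 4 state the results for the first token and for whole sequences. Section 5 explains the mechanisms. Appendix A discusses related work, and Appendix B contains the proofs.

## 2 BACKGROUND: CAUSAL ATTENTION COMPOSED WITH AN MLP

Let $d\ge2$, $X=(x_1,\dots,x_L)\in(\mathbb S^{d-1})^L$ and $\mathsf P_x=I-xx^\top$. Vector norms are Euclidean, matrix norms are operator norms, and $\|X\|_\infty=\max_\ell\|x_\ell\|$.

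**Causal attention.** Queries, keys and temperature enter through $T=\beta Q^\top K$, an arbitrary real matrix. Given a value matrix $V$, put

$$a_{\ell j}=\frac{e^{\langle x_\ell,Tx_j\rangle}}{\sum_{i\le\ell}e^{\langle x_\ell,Tx_i\rangle}},\qquad y_\ell=\sum_{j\le\ell}a_{\ell j}Vx_j,\qquad c_\ell=\langle x_\ell,y_\ell\rangle,\qquad \hat x_\ell=y_\ell-c_\ell x_\ell .$$

**MLP block.** Let $\sigma(t)=t\Phi(t)$ be GELU, where $\Phi$ is the standard normal distribution function. An *MLP* is a map $F(h)=W_2\sigma(W_1h)$ with $W_1,W_2\in\mathbb R^{d\times d}$. Networks with fewer than $d$ neurons are padded with zeros. With $p=(V,W_1,W_2)$, the dynamics are

$$\dot x_\ell=\mathsf P_{x_\ell}F(\hat x_\ell),\qquad 1\le\ell\le L. \tag{1}$$

Write $H(x)=\mathsf P_xVx$. A unit vector $s$ is *non-spectral* if $H(s)\ne0$, that is, if it is not an eigenvector of $V$.

**Definition 2.1.** A finite set $S$ of non-spectral unit vectors is a *global codebook* for $p$ if the following hold.

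**(A)** For every $T$ and $L$, almost every initial configuration converges to a point of $S^L$.

**(B)** There are $\delta,\gamma,C>0$ such that, for every $T$, every $L$ and every $X^*\in S^L$,

$$\|X(0)-X^*\|_\infty\le\delta\ \Longrightarrow\ \|X(t)-X^*\|_\infty\le Ce^{-\gamma t}\|X(0)-X^*\|_\infty\quad(t\ge0). \tag{2}$$

Differentiating the flow at $X^*$ shows that (2) makes $X^*$ a hyperbolic sink. The convergence in (A) is therefore exponential.

## 3 FIRST-TOKEN ANALYSIS: MLPS CAN CREATE A GLOBAL CLUSTER

The first token solves $\dot x=\mathsf P_xF(H(x))$. Every eigenvector of $V$ is an equilibrium. These equilibria obstruct global convergence only when they separate the sphere.

**Theorem 3.1 (A dichotomy for the first token).** *Let $d\ge3$ and let $s$ be non-spectral.*

(i) *If $V$ has a real eigenspace of dimension $d-1$, then for every MLP the basin of $s$ has at most half the measure of the sphere.*

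(ii) *Otherwise, choose a unit vector $n\perp s,H(s)$, and vectors $w_1,\dots,w_d$ that span $n^\perp$ and sum to zero. For*

$$F(h)=\Big(\sum_{i=1}^d\sigma(\langle w_i,h\rangle)\Big)s, \tag{3}$$

*almost every first-token trajectory converges to $s$.*

## 4 SUBSEQUENT-TOKEN ANALYSIS: GLOBAL CODEBOOKS

**Theorem 4.1 (Global synchronization).** *Let $d\ge2$, let $V$ be any real matrix, and let $s$ be non-spectral. Some MLP has $\{s\}$ as a global codebook if and only if $d\ge3$ and $V$ has no real eigenspace of dimension $d-1$.*

*In that case the MLP (3) works. For each $T$ there is a set $G\subset\mathbb S^{d-1}$ of full measure such that, for every $L$, all of $G^L$ converges to $(s,\dots,s)$.*

Call a family $(b_i)$ *admissible* if there is a vector $v$ such that all the vectors $b_i$ and $Vb_i$, together with $v$ and $Vv$, are linearly independent.

If $V$ has $d$ distinct complex eigenvalues and $2N+2\le d$, almost every family of $N$ vectors is admissible. Indeed, $V$ has a cyclic vector $w$, and $b_i=V^{2i-2}w$, $v=V^{2N}w$ is one example. For this $v$, independence fails only on a proper algebraic set.

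**Theorem 4.2 (Global clustering at prescribed directions).** *Let $s_1,\dots,s_N$ be an admissible family of unit vectors. Suppose that the numbers $\langle s_i,Vs_j\rangle$, $1\le i,j\le N$, are all positive or all negative. Then some MLP has $\{s_1,\dots,s_N\}$ as a global codebook.*

The sign condition holds throughout a cap around any $x$ with $\langle x,Vx\rangle\neq0$. If $V$ has positive entries, it holds throughout the positive orthant.

**Theorem 4.3 (Exponentially many clusters).** *Let $k\ge1$ and $4k+4\le d$. Let $(b_0,\dots,b_k)$ be admissible, with $\langle b_0,Vb_0\rangle\ne0$. For every sufficiently small $\theta>0$, some MLP has the $2^k$ directions of the vectors*

$$b_0+\theta(\pm b_1\pm\dots\pm b_k)$$

*as a global codebook. In particular, if $d\ge8$ and $V$ has distinct eigenvalues and is not skew-symmetric, there is a global codebook of size $2^{\lfloor d/4\rfloor-1}$.*

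The next result is local, and it needs neither admissibility nor the sign condition.

**Theorem 4.4 (Robust storage with uniform basins).** *Let $N\le d$. Suppose that unit vectors $s_1,\dots,s_N$ and vectors $w_1,\dots,w_N$ satisfy*

$$\langle w_i,H(s_i)\rangle>0\quad\text{for all }i,\qquad \langle w_i,H(s_j)\rangle<0\quad\text{for }j\ne i. \tag{4}$$

*Then there are $p=(V,W_1,W_2)$, constants $\delta,\gamma>0$, and $C^1$ branches $s_i(p')$ on a neighborhood of $p$ in $(\mathbb R^{d\times d})^3$, with $s_i(p)=s_i$, that have the following property. For every $p'$ in this neighborhood, $s_i(p')$ is non-spectral, and $X^*=(s_i(p'),\dots,s_i(p'))$ satisfies (2) with $C=1$ for all $T$ and $L$.*

Condition (4) holds for every non-spectral pair $\{s,-s\}$, with $w=\pm H(s)$. This is the case treated by Anonymous (2026). It also holds whenever the $H(s_i)$ are linearly independent. If $V+V^\top$ is not scalar, this covers almost every $d$-tuple, as shown at the end of the proof.

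**Proposition 4.5 (Obstructions).**

(i) *Fix $V$. If $N(d-1)>2d^2$, then for almost every $N$-tuple no MLP makes all its members hyperbolic first-token sinks. For $d\ge4$ this applies to every $N\ge2d+3$.*

(ii) *If a point of $V(\operatorname{conv}S)$ is orthogonal to two linearly independent members of $S$, no MLP satisfies (B). For invertible $V$ and $N\ge5$, this happens on a nonempty open set of $N$-tuples.*

(iii) *Suppose $p$ has a non-spectral hyperbolic first-token sink. Every neighborhood of $p$ contains a parameter for which, with a suitable $T$, the two-token system has a non-synchronized hyperbolic sink.*

**Remark 4.6 (What survives perturbation).** By (iii), Theorem 4.1 cannot hold on a parameter neighborhood that works for all $T$. However, the proofs of Theorems 4.1–4.3 show that (2) persists for $p'$ near $p$, with an added term $C\|p'-p\|$, uniformly in $T$ and $L$. Now fix $T$ and $L$. By (A) and continuous dependence on parameters, the proportion of initial data whose limit points lie within $C\|p'-p\|$ of $S^L$ tends to one as $p'\to p$.

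## 5 IDEAS BEHIND THE PROOF

The odd part of GELU is linear, so neurons whose inputs sum to zero have a nonnegative total output. Under (3), each token therefore moves monotonically toward $s$ along a fixed meridian. Outside one hyperplane, it can stop early only where its attention output vanishes. We show that almost every meridian misses these points, for every score matrix.

To sustain several clusters, the MLP must recover a token's own position from $\hat x_\ell=y_\ell-c_\ell x_\ell$. If all tokens lie in a subspace $E$ with $E\cap VE=\{0\}$, a linear map removes $y_\ell$ and leaves $c_\ell x_\ell$. The context then acts only through the scalar $c_\ell$. We confine the MLP output to a cone in $E$ on which this scalar cannot vanish, and use two extra neurons to keep tokens from stalling on their way to the cone.

Inside the cone, we use fields whose sinks are the same for every value of $c_\ell$. A winner-take-all field selects the vertices of a simplex. A field that equalizes the absolute values of coordinates selects the vertices of a cube.

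## 6 CONCLUSION AND LIMITATIONS

A bias-free MLP of width $d$ can fix the set of limiting token positions for almost all initial data, whatever the queries, keys and sequence length. For one target, we characterized exactly when this is possible. With several targets, the same architecture supports exponentially many clusters, and every assignment of tokens to them is stable.

**Limitations.** The model has one head and constant weights. Our weights are constructed, and we make no claim about training. The hypotheses for several targets are only sufficient, and the directions in Theorem 4.3 may lie in a small cap. The local rates are uniform in $T$ and $L$, but we do not bound the time needed to reach a local basin.

# APPENDIX

## A RELATED WORKS

**Attention with feed-forward layers.** The closest work is Anonymous (2026). We take from it the model, the use of a radial MLP output to obtain contraction, and the continuation of equilibria by the implicit function theorem. Its Appendix D.3 also observes that a rank-one output moves tokens along great circles.

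In the additive model, Maranzatto et al. (2026) steer almost all configurations into a prescribed ball, using a specially designed activation and the monotonicity of the inner product with the target. They also outline a multi-cluster version with a discontinuous control. Mudarisov et al. (2026) give local stability and invariant-cap criteria, and Álvarez-López et al. (2026) study stationary mean-field measures.

**Causal attention alone.** Induction over tokens combined with stable manifold theory is the method of Karagodin et al. (2024). Nguyen et al. (2026) prove a finiteness result for off-axis limits under structural assumptions, related to Step 2 in our proof of Theorem 4.1. Yi (2026) shows that attention scores can stabilize non-spectral positions of later tokens. Proposition 4.5(iii) uses this effect in the presence of an MLP.

**Associative memory.** Winner-take-all selection by a faster-than-linear signal, and equalization by a slower-than-linear one, go back to Grossberg (1973). Exponentially many structured attractors are known in other recurrent networks (Chaudhuri & Fiete, 2017; Shafiei Kafraj et al., 2026). In our setting the network observes its state only through attention with arbitrary scores.

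## B MAIN THEORY

### B.1 Notation and building blocks

Put $g(t)=\sigma(t)+\sigma(-t)=t(2\Phi(t)-1)$, so that $\sigma(t)=(t+g(t))/2$. The function $g$ is even and strictly increasing in $|t|$, and $t^2/2\le g(t)\le t^2$ on $[-1,1]$. Since $g'''(t)=2\Phi'(t)(t^3-4t)$, the even function $g''$ is strictly decreasing on $[0,2]$.

For $u\in\mathbb R$ and $\zeta\in\mathbb R^2$, define the four-neuron function

$$\tilde g(u,\zeta)=\tfrac12\big[\sigma(u+\zeta_1)+\sigma(u-\zeta_1)+\sigma(-u+\zeta_2)+\sigma(-u-\zeta_2)\big]=\tfrac14\sum_{j=1,2}\sum_\pm g(u\pm\zeta_j).$$

It vanishes only at the origin. Moreover, $\tilde g(u,0)=g(u)$ and $\tilde g(u,\zeta)\ge g(u)/2$.

Given an admissible family, let $E=\operatorname{span}(b_i)$. Complete the vectors $b_i,Vb_i,v,Vv$ to a basis. Let $f=(f_i)$ be the coordinate functionals of the $b_i$, and let $\chi=(\chi_1,\chi_2)$ be those of $v,Vv$. Then $f$ vanishes on $VE$, and $\chi$ vanishes on $E+VE$. With $\mathcal N=\max_j\operatorname{dist}(x_j,E)$, it follows that

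$$f(\hat x_\ell)=-c_\ell f(x_\ell)+O(\mathcal N),\qquad \chi(\hat x_\ell)=O(\mathcal N), \tag{5}$$

with constants independent of $T$ and $L$.

A nonzero closed convex cone $\mathcal C\subset E$ is *one-signed* if $\langle x,Vx'\rangle$ has the same strict sign for all nonzero $x,x'\in\mathcal C$. By compactness, $|c_\ell|$ is bounded below, uniformly in $T$ and $L$, whenever $x_1,\dots,x_\ell$ are close enough to such a cone.

Differential inequalities for maxima and norms are understood almost everywhere in time. We repeatedly use that the limit of a convergent trajectory is an equilibrium. Lemmas B.1–B.5 appear in Section B.3.

### B.2 Proofs of the main theorems

**Proof of Theorem 3.1.** (i) The eigenspace meets the sphere in an equator of equilibria, which does not contain $s$. No trajectory crosses it.

(ii) Since $\sum_i w_i=0$, we have $F(h)=q(h)s$ with $q(h)=\frac12\sum_i g(\langle w_i,h\rangle)$. Thus $q\ge0$, with equality exactly on $\mathbb Rn$. Every token satisfies

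$$\frac{d}{dt}\langle x_\ell,s\rangle=q(\hat x_\ell)\big(1-\langle x_\ell,s\rangle^2\big),\qquad \frac d{dt}\mathsf P_sx_\ell=-q(\hat x_\ell)\langle x_\ell,s\rangle\,\mathsf P_sx_\ell .$$

It therefore moves monotonically toward $s$ along its *meridian*, the open half great circle from $-s$ to $s$ through its initial point. In particular, every configuration converges.

Suppose $\langle x_\ell(0),n\rangle\ne0$ and the limit $x$ of token $\ell$ is not $s$. Then $x$ lies on the same meridian, so $\langle x,n\rangle\neq0$. The equilibrium equation gives $\hat x_\ell\in\mathbb Rn$ at the limit. Since $\hat x_\ell\perp x$, we conclude that

$$\hat x_\ell=0\quad\text{at the limit}. \tag{6}$$

Meridians are the fibers of the smooth map $x\mapsto\mathsf P_sx/\|\mathsf P_sx\|$ onto a $(d-2)$-sphere. Hence the meridians meeting any set of zero Hausdorff measure $\mathcal H^{d-2}$ have a null union.

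For $\ell=1$, (6) says that $x$ belongs to the set $Z_1$ of unit eigenvectors. This is a finite union of spheres of dimension at most $d-3$, so almost every meridian misses it. ∎

**Proof of Theorem 4.1.** In Steps 1–3, assume the stated condition and use (3).

*Step 1: local attraction.* We have $\mathsf P_sDF=0$. Also $q(H(s))>0$, because $0\ne H(s)\perp n$. Lemma B.2 gives (B).

*Step 2: the stalling sets are small.* Let $\ell\ge2$, let the earlier tokens equal $s$, and write $x=x_\ell$. Then $\hat x_\ell=0$ exactly when

$$(\mu I-V)x=\rho(x)Vs\ \text{ for some }\mu\in\mathbb R,\qquad \rho(x)=(\ell-1)e^{\langle x,T(s-x)\rangle}. \tag{7}$$

Let $Z_\ell$ be the set of such unit vectors. We claim that $\mathcal H^{d-2}(Z_\ell)=0$. Note that $Vs\ne0$ and that $\rho$ lies between two positive constants.

First let $\mu$ be one of the finitely many real eigenvalues. The subspace $U=\{x:(\mu I-V)x\in\mathbb RVs\}$ has dimension at most $d-1$, and only the case of equality matters. On $U$ we can write $(\mu I-V)x=\kappa(x)Vs$ with $\kappa$ linear, so (7) reads $\rho=\kappa$. The analytic function $\rho-\kappa$ is positive at one of any two antipodal points. The sphere $U\cap\mathbb S^{d-1}$ is connected because $d\geq3$. Hence the zero set of $\rho-\kappa$ on it is $\mathcal H^{d-2}$-null.

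For all other $\mu$, put $z(\mu)=(\mu I-V)^{-1}Vs$. Equation (7) forces

$$x=z/\|z\|,\qquad \|z\|\,\rho(z/\|z\|)=1.$$

Extend the rational function $z$ across its removable singularities. It never vanishes, since $(\mu I-V)z=Vs$. On each component of the complement of its real poles, the function $\|z\|\rho(z/\|z\|)$ is analytic and tends to $0$ or $\infty$ at the ends. It thus equals $1$ at most countably often. This proves the claim.

*Step 3: induction over tokens.* Let $G$ be the union of the meridians that miss $n^\perp$ and every $Z_\ell$, $\ell\ge1$. It has full measure. Start in $G^L$, and suppose that the tokens before $\ell$ converge to $s$. If token $\ell$ had a different limit, (6) would place that limit in $Z_\ell$, contrary to the definition of $G$. This proves (A).

*Step 4: necessity.* For $d\ge3$, use Theorem 3.1(i). Let $d=2$, assume (B), and take $T=0$. We show that (A) fails.

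With the first $L-1$ tokens at $s$, the angle of the last token solves $\dot\vartheta=\phi(\vartheta)$. The function $\phi$ is analytic, and it is not identically zero by (B). As $L\to\infty$, $\hat x_L$ tends uniformly to $\mathsf P_{x_L}Vs$, whose tangential component changes sign at the two points $\pm Vs/\|Vs\|\ne s$. Fix $L$ so large that $\hat x_L$, and hence $\phi$, has two zeros other than $s$.

Some arc between consecutive zeros of $\phi$ then has a closure that misses $s$. Orient and shift the angle so that $\phi>0$ on this arc and its right endpoint is $0$. Then $\phi'(0)\le0$.

Fix a small $\eta>0$, and then a much smaller $\varepsilon>0$. If the earlier tokens start close enough to $s$, (B) gives $|\dot\vartheta-\phi(\vartheta)|\le\varepsilon e^{-\gamma t}$. The angle cannot cross $-2\eta$ downward. If $\phi'(0)<0$, it cannot cross $\eta$ upward. If $\phi'(0)=0$, it cannot cross the curve $-\eta e^{-\gamma t}$ upward, since on that curve

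$$\dot\vartheta\le(O(\eta^2)+\varepsilon)e^{-\gamma t}<\gamma\eta e^{-\gamma t}.$$

So an open set of initial data, with $\vartheta(0)\in(-2\eta,-\eta)$, stays away from $(s,\dots,s)$. ∎

**Proof of Theorem 4.2.** Take $b_i=s_i$ and

$$F(h)=\tilde g\big(f_1(h),\chi(h)\big)s_1+\sum_{i=2}^Ng(f_i(h))s_i .$$

This uses $2N+2$ neurons, and $2N+2\le d$ by admissibility. Each $s_i$ is non-spectral. The cone $\mathcal C$ generated by the $s_i$ is one-signed, and $F$ satisfies the hypotheses of Lemma B.3.

*Step 1: every pattern is stable.* Let $X^*=(s_{i_1},\dots,s_{i_L})$, $D=\|X-X^*\|_\infty$ and $c_*=\min_{i,j}|\langle s_i,Vs_j\rangle|$. By (5), the coefficient of $s_{i_\ell}$ in $F(\hat x_\ell)$ is at least $g(c_*)-O(D)$. All other coefficients are $O(D^2)$, because $g$ and $\tilde g$ vanish to second order at the origin. The constants do not depend on $T$, $L$ or $X^*$. Lemma B.1 with $\varepsilon=0$ gives (B). For a perturbed parameter $p'$, it applies with $\varepsilon=O(\|p'-p\|)$.

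*Step 2: almost every trajectory converges.* Take a trajectory covered by Lemma B.3 and fix $\ell$. Put $\xi=f(x_\ell)$, $m=|c_\ell|$ and $\lambda=\langle x_\ell,F(\hat x_\ell)\rangle$. Eventually $m$ and $\max_i|\xi_i|$ stay in compact subsets of $(0,\infty)$, and $\xi_i\ge-O(e^{-\eta t})$. By (5),

$$\dot\xi_i=\xi_i\big[m(2\Phi(m|\xi_i|)-1)-\lambda\big]+O(e^{-\eta t}). \tag{8}$$

Lemma B.4 shows that $x_\ell$ converges to the direction of $\sum_{i\in A_\ell}s_i$ for some nonempty set $A_\ell$.

*Step 3: ties are unstable.* Suppose some $A_\ell$ contains $i\neq j$. The manifold $(E\cap\mathbb S^{d-1})^L$ is invariant and contains the limit. On it, near the limit, $\zeta=\log(\xi_i/\xi_j)$ satisfies exactly

$$\dot\zeta=2m\big[\Phi(m\xi_i)-\Phi(m\xi_j)\big].$$

At the limit $\xi_i=\xi_j>0$, so the terms involving the derivative of $m$ cancel. The differential of the right side is $2m^2\xi_i\Phi'(m\xi_i)\,d\zeta$. Hence the restricted Jacobian has a positive eigenvalue, and so does the full Jacobian. By Lemma B.5, such limits attract a null set. This proves (A). ∎

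**Proof of Theorem 4.3.**

*Step 1: construction.* Put $M=2(k+1)$. Replace $b_i$ by $\theta b_i$ for $i\ge1$, and form $f,\chi$ from this new admissible family. For small $\theta$, the cone

$$\mathcal C=\Big\{\sum_{i=0}^k\xi_ib_i:\ |\xi_i|\le M\xi_0\ \text{ for }1\le i\le k\Big\}$$

is one-signed, since its directions are close to that of $b_0$. Every unit vector of $E$ is non-spectral.

Let $u=\kappa f(h)$, with $\kappa>0$ so small that $|u_i|\le1/(M+2)$ for all $i$ whenever $\|h\|\le\|V\|$. Define $F=\sum_{i=0}^kG_ib_i$, where

$$G_0=\frac{\tilde g(u_0,\chi(h))+\sum_{i\ge1}g(u_i)}{k+1},\qquad G_i=g\Big(\frac{u_0+u_i}2\Big)-g\Big(\frac{u_0-u_i}2\Big)\quad(i\ge1).$$

We have $G_i=2\sigma(\frac{u_0+u_i}2)-2\sigma(\frac{u_0-u_i}2)-\sigma(u_i)+\sigma(-u_i)$, and the last two neurons already occur in $G_0$. So $4k+4$ neurons suffice. For $\|h\|\le\|V\|$,

$$|G_i|\le\tfrac12(u_0^2+u_i^2)\le MG_0 .$$

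Moreover, $G_0=0$ only if $f(h)=0$ and $\chi(h)=0$. Thus Lemma B.3 applies.

*Step 2: the reduced equation.* Suppose all tokens are close to $\mathcal C$. For token $\ell$ put $\xi=f(x_\ell)$, $r_i=\xi_i/\xi_0$ and $m=\kappa|c_\ell|\xi_0$. Both $\xi_0$ and $m$ lie in fixed compact subsets of $(0,\infty)$. Also $m\le1/(M+2)$ and $|r_i|\le M+1$. By (5),

$$\dot r_i=\frac{r_i}{\xi_0}\big[\Psi(m,r_i)-\Gamma(m,r)\big]+O(\mathcal N),\qquad1\le i\le k, \tag{9}$$

where

$$\Psi(m,v)=\frac m2\int_{-1}^1g'\Big(\frac m2(1+\tau v)\Big)d\tau,\qquad \Gamma(m,r)=\frac{g(m)+\sum_jg(mr_j)}{k+1}.$$

The function $\Psi$ is even in $v$, and $\Psi(m,1)=g(m)$. The monotonicity of $g''$ gives, for $0<v\le M+1$,

$$\partial_v\Psi=\frac{m^2}4\int_0^1\tau\Big[g''\Big(\frac m2(1+\tau v)\Big)-g''\Big(\frac m2(1-\tau v)\Big)\Big]d\tau<0. \tag{10}$$

*Step 3: every pattern of vertices is stable.* At $r=\omega\in\{\pm1\}^k$, the main term of (9) vanishes for every $m$. Its derivative in $r$, with $m$ and $\xi_0$ fixed, is

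$$\frac1{\xi_0}\Big[\partial_v\Psi(m,1)I-\frac{mg'(m)}{k+1}\omega\omega^\top\Big],$$

which is uniformly negative definite.

The component of $x_\ell$ orthogonal to $E$ solves $\dot x_\ell^\perp=-\langle x_\ell,F(\hat x_\ell)\rangle x_\ell^\perp$. Near a pattern $X^*$ of vertices, this inner product is $g(m)/\xi_0+O(\|X-X^*\|_\infty)$.

Let $\mathcal D$ be the maximum over tokens of $\|r-\omega\|$, where $\omega$ is the vertex assigned to the token by $X^*$. On a ball around $X^*$ we obtain

$$\dot{\mathcal N}\le-2\gamma\mathcal N,\qquad \dot{\mathcal D}\le-2\gamma\mathcal D+C\mathcal N .$$

The radius and the constants are independent of $T$, $L$ and $X^*$. Therefore $\mathcal D+C\mathcal N/\gamma$ decays at rate $\gamma$. This quantity is uniformly comparable to $\|X-X^*\|_\infty$, which proves (B). A parameter perturbation adds $O(\|p'-p\|)$ to both inequalities.

*Step 4: almost every trajectory converges.* Take a trajectory covered by Lemma B.3. Assume inductively that the tokens before $\ell$ converge, and put $R=\max_i|r_i|$. When $R<1$, (10) gives $\Psi(m,R)>g(m)\ge\Gamma$. Hence $\dot R\ge c'R-O(e^{-\eta t})$ whenever $R\le\frac12$, for some $c'>0$. At late times $R$ cannot cross any fixed level in $(0,\frac12]$ downward. So either $R\to0$, in which case $x_\ell$ converges, or $\liminf R>0$.

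In the second case, Lemma B.4 gives $r=R\omega+o(1)$ for some nonzero $\omega\in\{0,\pm1\}^k$. Choose $i$ with $\omega_i\ne0$ and set $v=\omega_ir_i$. Let $\phi(v)$ be the velocity of $\omega_ir_i$ when the earlier tokens are at their limits and token $\ell$ has direction $b_0+v\sum_j\omega_jb_j$. Then $\dot v=\phi(v)+o(1)$.

The function $\phi$ is analytic on $\mathbb R$ and positive on $(0,1)$, so its zeros are isolated. If $\liminf v<\limsup v$, choose a level between them at which $\phi\ne0$. At late times that level can be crossed in only one direction, a contradiction. So $v$ converges, and hence so does $x_\ell$.

*Step 5: all other limits are unstable.* At the limiting equilibrium, each token has either $r=0$, or $r=v\omega$ with $v>0$ and $\Psi(m,v)=\Gamma$.

If $\omega$ has no zero entry, the last equation reads $\Psi(m,v)=(g(m)+kg(mv))/(k+1)$. The left side decreases in $v$, the right side increases, and they agree at $v=1$. So the token is at a vertex.

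Otherwise some $r_i$ vanishes, and $\Psi(m,0)>\Gamma$. Indeed, $\Gamma=\Psi(m,v)$ if $r\ne0$, and $\Gamma<g(m)=\Psi(m,1)$ if $r=0$. Equation (9) is exact on the invariant manifold $(E\cap\mathbb S^{d-1})^L$. Thus $dr_i$ is a left eigenvector of the restricted Jacobian, with eigenvalue $(\Psi(m,0)-\Gamma)/\xi_0>0$. Lemma B.5 gives (A). ∎

**Proof of Theorem 4.4.** Normalize $\langle w_i,H(s_i)\rangle=1$. As $\alpha\to\infty$, the matrix $B_{ij}=\alpha^{-1}\sigma(\alpha\langle w_i,H(s_j)\rangle)$ tends to the identity. For large $\alpha$, set

$$[v_1\ \cdots\ v_N]=[s_1\ \cdots\ s_N]B^{-1},\qquad F(h)=\alpha^{-1}\sum_i\sigma(\alpha\langle w_i,h\rangle)v_i .$$

Then $F(H(s_j))=s_j$. Since $\sigma'$ tends to $1$ at $+\infty$ and to $0$ at $-\infty$, we have $DF(H(s_j))\to s_jw_j^\top$. Thus $\mathsf P_{s_j}DF(H(s_j))\to0$, and Lemma B.2 applies at every $s_j$ for large $\alpha$. This proves the theorem.

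We also verify the genericity claim made after its statement. Suppose $w\ne0$ is orthogonal to every $H(x)$, so that $\langle w,Vx\rangle=\langle x,Vx\rangle\langle w,x\rangle$ on the sphere. Taking $x\perp w$ gives $V^\top w=\lambda w$ for some $\lambda$. Then $\langle x,Vx\rangle\equiv\lambda$, so $V+V^\top$ is scalar. If it is not scalar, the analytic function $\det(H(s_1),\dots,H(s_d))$ is therefore not identically zero, and hence is nonzero almost everywhere. ∎

**Proof of Proposition 4.5.** (i) By the implicit function theorem, the tuples $(W_1,W_2,s_1,\dots,s_N)$ in which every $s_i$ is a hyperbolic first-token sink form a manifold of dimension $2d^2$. Its smooth projection to $(\mathbb S^{d-1})^N$ is null when $N(d-1)>2d^2$.

(ii) Let $y\in V(\operatorname{conv}S)$ be orthogonal to independent $s,s'\in S$, and assume (B). Take $T=0$. Place the first $L-1$ tokens at rest in $S$, so that the mean of their value vectors tends to $y$ as $L\to\infty$. The field of the last token tends uniformly to $\mathsf P_xF(\mathsf P_xy)$.

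Estimate (2) passes to this limit, so $s$ and $s'$ are asymptotically stable equilibria of the limiting field. Hence $F(y)\in\mathbb Rs\cap\mathbb Rs'=\{0\}$. But then the great circle through $s$ and $s'$ consists of equilibria, a contradiction.

For the last assertion, take $s_1,s_2$ independent. The map $x\mapsto(\langle s_1,Vx\rangle,\langle s_2,Vx\rangle)$ is onto $\mathbb R^2$. Choose $s_3,s_4,s_5$ whose images form a triangle with $0$ in its interior. This is an open condition.

(iii) Let $r$ be the sink. It persists under small perturbations, so we may assume that $V$ and $W_1$ are invertible.

*An equilibrium of attention.* For large $\mu>\|V\|$, put

$$z=(\mu I-V)^{-1}Vr,\qquad x=z/\|z\|,\qquad a=\|z\|/(1+\|z\|).$$

Then $V(ax+(1-a)r)=a\mu x$. As $\mu\to\infty$ we have $x\to Vr/\|Vr\|$, so we can fix $\mu$ with $\langle x,H(r)\rangle>0$. In particular, $x\ne\pm r$.

The operator $J=a(\mathsf P_xV-\mu I)|_{x^\perp}$ is invertible. The vector $b=\mathsf P_xV(x-r)$ is nonzero. Otherwise both $Vx$ and $Vr$ would be multiples of $x$, contradicting the invertibility of $V$.

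*Perturbing the MLP.* Put $\nu=W_1^{-1}\sigma(W_1H(r))$. The function $\det(W_1)\langle x,\nu\rangle$ extends analytically to all $W_1$. It is nonzero at $W_1=\varepsilon I$ for small $\varepsilon$, because there $\nu\to H(r)/2$. An arbitrarily small change of $W_1$ therefore gives $\langle x,\nu\rangle\neq0$. Since $\sigma(W_1H(r))\ne0$, a small change of $W_2$ restores the value $F(H(r))$.

Now add $2BW_1^{-1}$ to $W_2$, where $B\nu=0$. This preserves $F(H(r))$ and adds $B$ to $DF(0)$. Because $\nu\notin x^\perp$, we can perturb $R=\mathsf P_xDF(0)|_{x^\perp}$ freely, while $r$ remains a hyperbolic sink.

The determinant $\det[Rb,(RJ)Rb,\dots,(RJ)^{d-2}Rb]$ is a polynomial in $R$. It is nonzero when $RJ$ is invertible and has $J^{-1}b$ as a cyclic vector. We can thus make it nonzero by an arbitrarily small change, so that $(RJ,Rb)$ is controllable. The pole assignment theorem (Wonham, 1967) states that, for a controllable pair $(A,b')$, the characteristic polynomial of $A+b'\varrho^\top$ can be prescribed by the choice of $\varrho$. Choose $\varrho\in x^\perp$ so that all eigenvalues of $R(J+b\varrho^\top)$ have negative real part.

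*Choosing the scores.* Take $T=w(r-x)^\top$ and $x_1=r$. Then

$$a_{22}=\big(1+\exp(\langle w,x_2\rangle\langle r-x,r-x_2\rangle)\big)^{-1}.$$

The second factor in the exponent is nonzero at $x_2=x$. The value and tangential gradient of the first factor there are arbitrary. Choose $w$ so that $a_{22}$ has value $a$ and gradient $\varrho$ at $x$.

Then $\hat x_2=0$ at $(r,x)$, so this configuration is an equilibrium. Its Jacobian is block triangular. The diagonal blocks are the first-token Jacobian at $r$ and $R(J+b\varrho^\top)$, so it is a hyperbolic sink. ∎

### B.3 Technical lemmas

**Lemma B.1 (Uniform trapping).** *Let $X^*=(r_1,\dots,r_L)$, $D=\|X-X^*\|_\infty$, $\gamma>0$ and $0\le\varepsilon<\delta\le1$. Suppose that, whenever $D\le\delta$, every token satisfies*

$$\langle F(\hat x_\ell),r_\ell\rangle\ge2\gamma,\qquad\|\mathsf P_{r_\ell}F(\hat x_\ell)\|\le\tfrac\gamma2(D+\varepsilon).$$

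*If $D(0)\le\delta$, then $D(t)\le e^{-\gamma t}D(0)+\varepsilon/2$ for all $t\geq0$.*

*Proof.* Drop the token index and put $\rho=\|x-r\|\le1$. Then $\|\mathsf P_xr\|^2=\rho^2(1-\rho^2/4)$, and

$$\rho\dot\rho=-\langle F,r\rangle\|\mathsf P_xr\|^2-\langle\mathsf P_xr,\mathsf P_rF\rangle\le-\tfrac32\gamma\rho^2+\tfrac\gamma2\rho(D+\varepsilon).$$

Taking a maximizing token gives $\dot D\le-\gamma D+\gamma\varepsilon/2$. The ball $D\le\delta$ is thus forward invariant, and the estimate follows. ∎

**Lemma B.2 (Robust synchronized sinks).** *Let $s$ be non-spectral, and suppose $F(H(s))=\gamma_0s$ with $\gamma_0>24\|V\|\,\|\mathsf P_sDF(H(s))\|$. Then the conclusion of Theorem 4.4 holds for this $p$ and this $s$.*

*Proof.* If all tokens are within $D$ of a unit vector $r$, then $\|\mathsf P_{x_\ell}-\mathsf P_r\|\le2D$, and hence

$$\|\hat x_\ell-H(r)\|\le3\|V\|D. \tag{11}$$

In particular, $\|DH(s)\|\le3\|V\|$ on the tangent space. The first-token Jacobian $\mathsf P_sDF(H(s))DH(s)-\gamma_0I$ is therefore invertible. The implicit function theorem gives a $C^1$ branch $r=s(p')$ of non-spectral equilibria.

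Write $F',H',V'$ for the objects belonging to $p'$, and put $\gamma=\gamma_0/4$. For $(p',h)$ near $(p,H(s))$, continuity gives

$$\langle F'(h),r\rangle\ge2\gamma,\qquad 3\|V'\|\,\|\mathsf P_rDF'(h)\|\le\gamma/2.$$

Also $\mathsf P_rF'(H'(r))=0$. By (11) and the mean value inequality, Lemma B.1 applies with $\varepsilon=0$ and a fixed small $\delta$. ∎

**Lemma B.3 (Capture by a cone).** *In the setting of Section B.1, let $\mathcal C\subset E$ be one-signed. For $\|h\|\le\|V\|$, suppose that $F(h)\in\mathcal C$, and that $F(h)=0$ only if $f(h)=0$ and $\chi(h)=0$. Then, for every $T$, every $L$ and almost every initial configuration, there is $\eta>0$ such that $\operatorname{dist}(x_\ell(t),\mathcal C)=O(e^{-\eta t})$ for all $\ell$.*

*Proof.* The quadratic form $\Delta(x)=\det(\chi(x),\chi(Vx))$ satisfies $\Delta(v)=1$ and is invariant under translation by $E$. Assume $\Delta(x_\ell(0))\ne0$ for all $\ell$, which excludes a null set. We argue by induction on $\ell$.

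Since $\mathcal C$ is one-signed, there is a linear functional $\nu$ with $\nu(x)\ge\|x\|$ on $\mathcal C$. Define

$$z(t)=x_\ell(t)\exp\int_0^t\langle x_\ell,F(\hat x_\ell)\rangle\,dt' .$$

Then $\dot z=\|z\|F(\hat x_\ell)$. Since $\|\hat x_\ell\|\le\|V\|$, we have $z(t)-z(0)\in\mathcal C$ and

$$\frac d{dt}\nu(z)\ge\|\dot z\|=\|z\|\,\|F(\hat x_\ell)\|. \tag{12}$$

Suppose $\nu(z)$ is bounded. Then $z$ converges to some $z_\infty\in z(0)+E$. Thus $\Delta(z_\infty)\ne0$, and in particular $z_\infty\ne0$. The earlier tokens approach $E$, so

$$\det\big(\chi(x_\ell),\chi(\hat x_\ell)\big)=a_{\ell\ell}\Delta(x_\ell)+o(1).$$

Because $a_{\ell\ell}\ge e^{-2\|T\|}/\ell$, the vector $\chi(\hat x_\ell)$ is eventually bounded away from zero. By compactness, so is $F(\hat x_\ell)$. Then (12) makes $\nu(z)$ unbounded, a contradiction.

Hence $\nu(z)\to\infty$, and $\operatorname{dist}(x_\ell,\mathcal C)\le1/\|z\|\to0$. Now $|c_\ell|$ and $\|f(x_\ell)\|$ are eventually bounded below. By (5), applied to the first $\ell$ tokens, so is $\|f(\hat x_\ell)\|$, and therefore so is $\|F(\hat x_\ell)\|$. Finally, (12) shows that $\nu(z)$, and with it $\|z\|$, grows exponentially. ∎

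**Lemma B.4 (Limits of ratios).** *Suppose*

$$\dot\xi_i=\xi_i\big[\psi(m(t),|\xi_i|)-\lambda(t)\big]+e_i(t)$$

*for finitely many $i$, with $e=(e_i)$ integrable. Suppose $R=\max_i|\xi_i|$ stays in $[R_0,R_1]\subset(0,\infty)$ and $m(t)$ stays in a compact set $\mathcal K$. Let $\psi$ be continuous on $\mathcal K\times[0,R_1]$, and either always strictly increasing or always strictly decreasing in its second variable. Then each $\xi_i/R$ converges to $0$, $1$ or $-1$.*

*Proof.* The locally Lipschitz function $v=|\xi_i|/R\in[0,1]$ satisfies

$$\dot v=v\big[\psi(m,vR)-\psi(m,R)\big]+O(\|e\|).$$

The first term has a fixed sign, the second is integrable, and $v$ is bounded. So the first term is integrable too, and $v$ converges. If the limit were in $(0,1)$, compactness would eventually keep the first term away from zero, which is impossible. If the limit is $1$, the sign of $\xi_i$ is eventually constant. ∎

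**Lemma B.5 (Unstable limits are negligible).** *For a smooth flow on a compact manifold, the set of points that converge to some equilibrium whose Jacobian has an eigenvalue with positive real part has measure zero.*

*Proof.* Lee et al. (2019) prove the following consequence of the center-stable manifold theorem. For a $C^1$ self-map of a manifold with everywhere invertible derivative, the points whose orbits converge to some fixed point with an eigenvalue of modulus greater than one form a null set. The fixed points need not be isolated. Apply this to the time-one map. ∎
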